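\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Exact $\log\log T$ Term of the Regret\\ in Copeland Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the second term of the optimal regret in Copeland dueling bandits. For Double Thompson Sampling, Wu and Liu proved a bound of the form $O(K\log T+K^2\log\log T)$, whose leading coefficient is not optimal. Komiyama, Honda and Nakagawa attained the optimal leading term $C^*\log T$ with an $o(\log T)$ remainder. We give an anytime algorithm, Double Certification (D-C), with regret at most $C^*\log T+(C^{**}+o(1))\log\log T$ on an open set of preference matrices of full measure. We show that $C^{**}$ is optimal at almost every matrix, among algorithms satisfying two consistency conditions. It contains the cost of learning which comparisons certify a winner most cheaply, and it can be of order $K^2$ while $C^*$ is of order $K$. On every matrix without ties, the remainder of D-C is at most $\log\log T$ times an arbitrarily slowly growing factor. This factor cannot be replaced by a constant.
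\end{abstract}

\section{Introduction}

In the dueling bandit problem \cite{Yue}, a learner repeatedly picks two of $K$ arms and sees only which of them is preferred. Preferences may be cyclic, so there need not be a Condorcet winner, an arm that beats all others. There is always a Copeland winner, an arm that beats as many others as any arm does \cite{Zoghi}.

Wu and Liu \cite{WuLiu} introduced Double Thompson Sampling (D-TS) for this problem. Their main theorem bounds its regret by $A\log T+B\log\log T+O(1)$ under two no-tie assumptions. For fixed gaps, $A=O(K(|\mathcal C^*|+L_C+1))$ and $B=O(K^2)$, where $\mathcal C^*$ is the set of winners and $L_C$ is the number of arms that beat a winner. The best possible leading coefficient $C^*$ was found by Komiyama, Honda and Nakagawa \cite{KHN}. Their algorithm has regret $C^*\log T+o(\log T)$, provided certain linear programs have unique solutions.

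These results leave two questions. Can the optimal leading term be combined with a $\log\log T$ remainder? If so, what is the best coefficient of $\log\log T$, and must it grow like $K^2$? The difficulty is that an optimal algorithm faces two learning problems. It must certify a winner with error probability about $1/T$. It must also find the cheapest certificate, which depends on the unknown preferences. A wrong choice of certificate wastes order $\log T$ regret, so this choice needs error probability about $1/\log T$.

We answer both questions by treating the choice of certificate as a second bandit problem, with horizon $\log T$. Our contributions are the following.
\begin{itemize}
\item We propose the D-C algorithm. For every matrix without ties, its regret is at most $C^*\log T+O(\omega(\log\log T)\log\log T)$, where $\omega$ may be chosen to diverge arbitrarily slowly. Neither the second assumption of \cite{WuLiu} nor the uniqueness assumption of \cite{KHN} is needed. For generic matrices the remainder is at most $(C^{**}+o(1))\log\log T$, where $C^{**}$ is defined by an explicit program.
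\item We prove a matching lower bound. It covers anytime algorithms that have a uniform $O(\log T/\Delta^2)$ bound and a remainder smaller than every power of $\log T$.
\item We exhibit Condorcet instances with $C^*=\Theta(K)$ and $C^{**}=\Theta(K^2)$. Thus a $K^2\log\log T$ term is unavoidable for such algorithms. We also give an instance on which their remainder cannot be $O(\log\log T)$.
\end{itemize}

\section{Related Work}

For Condorcet dueling bandits, the optimal leading constant was obtained in \cite{KHKN}. The RMED2FH algorithm there spends order $\log\log T$ comparisons on each pair to choose an opponent for each arm. For Copeland dueling bandits, CCB \cite{Zoghi} and D-TS \cite{WuLiu} have logarithmic regret, and CW-RMED \cite{KHN} is optimal to first order. The linear program for $C^*$ below is that of \cite{KHN} in different notation. A $K^2$ term can be avoided if one does not ask for the optimal constant, as shown by SCB \cite{Zoghi} for small $L_C$ and by \cite{SG} for Condorcet regret.

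First-order lower bounds for bandits go back to \cite{LR,GL}. In classical bandits the second term is negative and of order $\log\log T$ \cite{HT,GMS}. Our uniformity condition, and its use with alternatives that approach the boundary, are adapted from \cite{GMS}. The price $\frac12\log n$ of an unknown parameter, and converses that hold for almost every parameter, are familiar from sequential testing and universal coding \cite{Pollak,Rissanen}. Second-order efficiency in sequential design with finitely many hypotheses is studied in \cite{Keener}. We know of no published second-order characterization for dueling bandits.

Our algorithm uses several known devices. The pattern of estimating, testing and falling back is from \cite{LS,DM}. Tracking a sum of plug-in allocations is from \cite{GK}, and products of mixture martingales are used in \cite{KK}. Substituting a crude bound back into a logarithm is the idea behind the refined bound of \cite{WuLiu}.

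\section{System Model}

There are $K\ge2$ arms. In time-slot $t$ the learner displays $(a_t^{(1)},a_t^{(2)})$ and observes which arm is preferred. Arm $i$ is preferred to arm $j$ with probability $p_{ij}=1-p_{ji}$, independently of the past. Algorithms may be randomized and do not know the horizon.

Let $E$ be the set of the $m=\binom K2$ unordered pairs, and put $p_e=p_{ij}$ for $e=\{i,j\}$, $i<j$. We regard the matrix $P$ as a point of $[0,1]^E$, with the maximum norm $\|\cdot\|$. As in \cite{WuLiu,KHN}, we assume throughout:

\medskip\noindent\textbf{Assumption 1:} $p_e\ne1/2$ for all $e\in E$.\medskip

Let $\cP$ be the set of such matrices, and $\cP^\circ=\cP\cap(0,1)^E$. Each $P\in\cP$ induces a tournament $\sigma(P)$, in which $i$ beats $j$ if $p_{ij}>1/2$. In a tournament, $\zeta_i$ is the fraction of the other arms that $i$ beats, $\zeta^*=\max_i\zeta_i$, and the \emph{winners} are the arms with $\zeta_i=\zeta^*$. The regret is
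\[
R_P(T)=\sum_{t=1}^T\EE\Big[\zeta^*-\tfrac12\big(\zeta_{a_t^{(1)}}+\zeta_{a_t^{(2)}}\big)\Big].
\]

\noindent\textbf{Gaps and prices:} Let $D(\cdot\|\cdot)$ be the Bernoulli KL divergence. For $e=\{i,j\}$ put
\[
d_e=D(p_e\|1/2),\qquad r_e=\zeta^*-\tfrac12(\zeta_i+\zeta_j),\qquad c_e=r_e/d_e,
\]
and let $\Delta=\min_e|p_e-1/2|$. Thus $c_e$ is the regret paid per unit of evidence about the orientation of $e$. We write $c(Q)$, $d_e(Q)$, $\Delta(Q)$ for another matrix $Q$, and $r_e(\sigma)$ for another tournament. A pair is \emph{free} if $r_e=0$, and \emph{costly} otherwise.

\medskip\noindent\textbf{Certificates:} For a tournament $\sigma$ and an arm $w$, let
\[
\cX_w(\sigma)=\Big\{x\in[0,1]^E:\sum_{e:\,\sigma'_e\ne\sigma_e}x_e\ge1\text{ for every tournament $\sigma'$ in which $w$ is not a winner}\Big\}.
\]
The optimal leading coefficient of \cite{KHN} is
\[
C^*(P)=\min\big\{c(P)\cdot x:\ x\in\cX_w(\sigma(P))\text{ for some }w\big\}.
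\]

\begin{lemma}\label{lem:structure}
(a) $\cX_w(\sigma)$ is upward closed in $[0,1]^E$, and is nonempty exactly when $w$ is a winner of $\sigma$. Whether $x\in\cX_w(\sigma)$ depends on $\sigma$ only through the pairs in the support of $x$.

(b) For a winner $w$, $\cX_w(\sigma)$ is the product of a polytope in the costly coordinates with one factor $\{1\}$ or $[0,1]$ for each free pair.
\end{lemma}
\begin{proof}
Part (a) is immediate. A free pair $e$ joins two winners. If its loser is not $w$, reversing $e$ alone makes $w$ a non-winner, so $x_e=1$. Suppose its loser is $w$. If $\sigma'$ reverses $e$ and $w$ is a non-winner of $\sigma'$, then $w$ remains a non-winner when $e$ is restored. So the constraints involving $x_e$ are redundant.
\end{proof}

\noindent\textbf{Plans:} A \emph{plan} is a triple $\pi=(\sigma,w,x)$, where $x$ is a vertex of $\cX_w(\sigma)$. There are finitely many plans, and we fix an order on them.
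\begin{itemize}
\item $\pi$ is \emph{optimal} for $P$ if $\sigma=\sigma(P)$ and $c(P)\cdot x=C^*(P)$.
\item $\pi$ is \emph{adequate} for $Q$ if $\sigma$ agrees with $\sigma(Q)$ on the support of $x$ and $c(Q)\cdot x=C^*(Q)$. Let $\cB(\pi)$ be the closure in $[0,1]^E$ of the set of $Q\in\cP$ for which $\pi$ is not adequate.
\item The \emph{idle} pairs of $\pi$ are $I(\pi)=\{e:r_e(\sigma)>0,\ x_e=0\}$.
\item The cone of feasible changes to $\pi$ is
\[
\cT(\pi)=\{\tau(y-x):\tau\ge0,\ y\in\cX_w(\sigma),\ y=x\text{ on the free pairs of }\sigma\}.
\]
\end{itemize}
The cone $\cT(\pi)$ is polyhedral. Its elements are nonnegative on $I(\pi)$, and it contains every nonnegative vector supported on $I(\pi)$.

We call $P\in\cP^\circ$ \emph{generic} if $\sum_e r_e(\sigma')(x_e-x'_e)/d_e(P)\ne0$ whenever $\sigma'$ is a tournament, $x$ and $x'$ are the vectors of any two plans, and the numerators are not all zero. These are finitely many conditions, each failing on a relatively closed null set. So the generic matrices form an open set of full Lebesgue measure. For generic $P$, all optimal plans have the same costly coordinates, which we denote by $x_e^*$.

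\medskip\noindent\textbf{The second-order constant:} Let $P$ be generic and $\pi=(\sigma,w,x)$ optimal for $P$. The matrices that differ from $P$ only on idle pairs, and under which a cheaper certificate exists, form the set
\[
\Alt(P,\pi)=\{Q\in\cP^\circ:\ q_e=p_e\text{ for }e\notin I(\pi),\ \ c(Q)\cdot x>C^*(Q)\}\subseteq\cB(\pi).
\]
The net cost of ruling them out is
\begin{equation}\label{eq:G}
G(P,\pi)=\min\Big\{c(P)\cdot v:\ v\in\cT(\pi),\ \sum_{e\in I(\pi)}\frac{v_e}{d_e}D(p_e\|q_e)\ge1\ \text{ for all }Q\in\Alt(P,\pi)\Big\}.
\end{equation}
The minimum is attained (Lemma~\ref{lem:stable}). Coordinates of $v$ outside $I(\pi)$ may be negative, because evidence on idle pairs can replace evidence on other pairs. Let $G(P)$ be the minimum of $G(P,\pi)$ over the optimal plans, and put
\begin{equation}\label{eq:C2}
H(P)=\sum_{e\text{ costly}:\ x_e^*>0}c_e,\qquad C^{**}(P)=G(P)+\tfrac12H(P)-2C^*(P).
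\end{equation}

\section{Double Certification}

\subsection{D-C Algorithm}

D-C certifies first a plan and then a winner. Let $\hat p_e(n)$ be the empirical estimate of $p_e$ from the first $n$ comparisons of $e$, and $\hat P(n)=(\hat p_e(n))_e$. Define
\[
Y_e(n)=nD(\hat p_e(n)\|1/2)-\tfrac12\log(n+1),\qquad Z_e(n)=\big(Y_e(n)-\log(2m)\big)^+,
\]
with $Y_e(0)=0$. The \emph{evidence} $Z_e$ is $Z_e(n)$ at the current number of comparisons of $e$. Let $\hat\sigma$ be the current majority tournament, with ties broken in a fixed way.

The algorithm runs in rounds. Round $s$ uses the increasing threshold
\[
b_s=3+\log s-2\log\big(1+\tfrac12\log s\big),
\]
and belongs to \emph{stage} $\lfloor\log b_s\rfloor\ge1$. No stage is skipped. The only parameter is a nondecreasing, unbounded, integer-valued function $\omega$ on $[1,\infty)$ with $1\le\omega(k)\le k$.

\begin{algorithm}[ht]
\caption{D-C for Copeland Dueling Bandits}
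\begin{algorithmic}[1]
\FOR{rounds $s=1,2,\dots$}
\STATE $b\gets b_s$, $k\gets\lfloor\log b\rfloor$. If this is the first round of stage $k$, set $(x,V)\gets\textsc{Plan}(k)$.
\FOR{$u=$ ($x+V/b$ clipped to $[0,1]^E$), then $u=x$, then $u=\one$}
\STATE While some pair $e$ has $Z_e<bu_e$, compare the first such pair.
\STATE If $u\in\cX_w(\hat\sigma)$ for some $w$, display $(w,w)$ once and end the round.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Plan}(k)$. Evaluating $\hat p_e(n)$ first performs any missing comparisons of $e$.}
\begin{algorithmic}[1]
\STATE $n_0\gets\lceil\sqrt k\rceil$, \ $\bar n\gets k\omega(k)$, \ $h_k\gets k+6m\log(k+1)$.
\STATE Among all generic $P'$ with $\|P'-\hat P(n_0)\|\le k^{-1/8}$ and all plans attaining $G(P')$, choose $(P^k,\pi^k)$ with the earliest plan. Let $x^k$ be the vector of $\pi^k$.
\STATE Let $v^k$ attain $G(P^k,\pi^k)$. If $\|v^k\|>\omega(k)$, set $v^k\gets0$.
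\STATE $V^k\gets\sum_{l\le k:\ \pi^l=\pi^k}v^l$.
\FOR{$\lambda=n_0,\dots,\bar n$}
\STATE $n_e\gets\min\{\bar n,\ \lambda+\lceil V_e^k/d_e(P^k)\rceil\}$ for $e\in I(\pi^k)$, and $n_e\gets\bar n$ for the other pairs.
\STATE \emph{Test:} if $\sum_en_eD(\hat p_e(n_e)\|q_e)\ge h_k$ for all $Q\in\cB(\pi^k)$, return $(x^k,V^k)$.
\ENDFOR
\STATE \emph{Fallback:} take the earliest plan $(\sigma,w,x)$ that is optimal for some $P'\in\cP$ with $\|P'-\hat P(\bar n)\|\le\omega(k)^{-1/2}$, and return $(x,0)$.
\end{algorithmic}
\end{algorithm}

The first choice of $u$ reuses the evidence collected while testing the plan. The other two are safeguards. Every round ends almost surely, because $Z_e(n)\to\infty$ and $u=\one$ always succeeds. The vector returned by $\textsc{Plan}(k)$ satisfies $\|V\|\le k\omega(k)\le k^2$. Each call depends on a bounded number of binary outcomes, so its unspecified choices can be fixed in advance.

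\subsection{Regret Analysis}

Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with everything else fixed. In this subsection $N_e$ is the number of comparisons of $e$ in the first $T$ \emph{rounds}. These rounds contain the first $T$ time-slots, so
\begin{equation}\label{eq:decomp}
R_P(T)\le\sum_er_e\EE N_e+\sum_{s\le T}\PP\{\text{round $s$ ends with a non-winner}\}.
\end{equation}
We call each value $bu_e$ used in Line 4 of Algorithm 1 a \emph{target} for $e$.

\subsubsection{$O(K^2\log T)$ Regret}

We begin with a bound that is uniform in the matrix.

\begin{prop}\label{prop:uniform}
There is an absolute constant $A_0$ such that D-C satisfies $R_P(T)\le A_0K^2\Delta^{-2}\log T$ for all $P\in\cP$ and $T\ge2$.
\end{prop}

This follows from \eqref{eq:decomp} and the next two lemmas. All three are proved in Appendix~\ref{app:crude}.

\begin{lemma}\label{lem:error}
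For $b>0$, the probability that $\sum_{e:\hat\sigma_e\ne\sigma_e(P)}Z_e\ge b$ at some time is at most $3\exp(-(1+2\Delta)b)$. The last sum in \eqref{eq:decomp} is at most $\Delta^{-2}(1+\log T)$, and it is $O(1)$ for each fixed $P$.
\end{lemma}

\begin{lemma}\label{lem:crude}
For every pair, $\EE N_e\le A_1\Delta^{-2}\big(b_T+\log(m/\Delta)\big)$, where $A_1$ is an absolute constant.
\end{lemma}

\subsubsection{Regret Bound Refinement}

Our main upper bound is the following.

\begin{theorem}\label{thm:upper}
The regret of D-C satisfies:

(a) for every $P\in\cP$,
\[
R_P(T)\le C^*(P)\log T+O\big(\omega(\log\log T)\,\log\log T\big);
\]

(b) for every generic $P$,
\[
R_P(T)\le C^*(P)\log T+\big(C^{**}(P)+o(1)\big)\log\log T.
\]
\end{theorem}

In \eqref{eq:C2}, $G$ pays for learning the plan. The term $H/2$ pays for not knowing $p_e$ on the pairs that the plan uses. The term $-2C^*$ comes from $b_T=\log T-2\log\log T+O(1)$.

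To compare with Theorem 1 of \cite{WuLiu}, fix a winner $w$. Take the pairs won by $w$ together with the $L_C$ clearest defeats of every other arm. Their indicator is a certificate. A pair won by $w$ has price at most $1/(2d_e)$, and contributes at least $1/d_e$ to their coefficient $A$. Each other chosen pair has price at most $1/(2(p_e-1/2)^2)$, and contributes at least $2/(p_e-1/2)^2$ to $A$. Hence $C^*\le A/2$ on every instance.

Theorem~\ref{thm:upper} rests on three lemmas. The first converts targets into comparisons. It applies Wald's identity to the realized counts, so no $\sqrt{\log T}$ fluctuation term appears.

\begin{lemma}\label{lem:wald}
Fix $\epsilon\in(0,1)$. Over the first $T$ rounds, let $F_e$ be the maximum of all targets for $e$ and of the numbers $(1+\epsilon)d_en$ for which \textsc{Plan} evaluates $\hat p_e(n)$. Then
\[
d_e\EE N_e\le\EE F_e+\tfrac12\log(1+\EE N_e)+O(1).
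\]
\end{lemma}

The second shows that wrong plans, and switches between optimal plans, have bounded expected cost.

\begin{lemma}\label{lem:sound}
Let $P\in\cP$, and let $x^\dagger$ be the vector of its earliest optimal plan. There is a random variable $\Xi\ge0$ with finite mean such that, in every round $s$ of every stage $k$, every target for a costly pair $e$ is at most $\max\{\Xi,\ b_sx_e^\dagger+k\omega(k)\}$.
\end{lemma}

The third shows that \textsc{Plan} tracks a solution of \eqref{eq:G}, which need not be unique. Let $\nu$ be the last $n$ with $\|\hat P(n)-P\|>n^{-1/4}$, or $0$ if there is none.

\begin{lemma}\label{lem:track}
Let $P$ be generic, let $\pi^*=(\sigma,w,x)$ be the earliest plan attaining $G(P)$, and let $\cM$ be the set of minimizers in \eqref{eq:G} for $(P,\pi^*)$. For each $\epsilon\in(0,1)$ there is a deterministic $k_1$ such that in every stage $k>\max\{k_1,\nu^8\}$:
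\begin{enumerate}
\item[(i)] $\pi^k=\pi^*$, both $v^k$ and $V^k/k$ are within $\epsilon$ of $\cM$, and $d_e\le(1+\epsilon)d_e(P^k)$ for all $e$;
\item[(ii)] the test is passed with $\lambda\le\lceil\epsilon k\rceil$;
\item[(iii)] every round ends at the first choice of $u$, and $u=x+V^k/b$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:refined} proves these lemmas and deduces Theorem~\ref{thm:upper}.

\subsection{Limits to Further Improvement}

A lower bound must exclude algorithms tailored to one instance. We use two conditions, where $\beta\in(0,1)$.
\begin{description}
\item[(U)] There is a constant $A'$ with $R_Q(T)\le A'\Delta(Q)^{-2}\log T$ for all $Q\in\cP$ and $T\ge2$.
\item[(F$_\beta$)] For each $Q\in\cP$, $R_Q(T)\le C^*(Q)\log T+O((\log T)^\beta)$.
\end{description}
Condition (U) is the dueling version of uniform super-fast convergence \cite{GMS}, and $A'$ may depend on $K$. Requiring (F$_\beta$) for all $\beta$ is the consistency condition of \cite{LR}, applied to the remainder with $\log T$ in place of $T$.

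\begin{theorem}\label{thm:lower}
If an algorithm satisfies (U) and (F$_\beta$), then for Lebesgue-almost every $P$,
\[
\limsup_{T\to\infty}\frac{R_P(T)-C^*(P)\log T}{\log\log T}\ \ge\ (1-\beta)G(P)+\tfrac12H(P)-2C^*(P).
\]
\end{theorem}

Letting $\beta\to0$ along a sequence, and using Proposition~\ref{prop:uniform} and Theorem~\ref{thm:upper}, we obtain:

\begin{corol}
For any algorithm satisfying (U) and all the conditions (F$_\beta$), the upper limit above is at least $C^{**}(P)$ for almost every $P$. D-C satisfies these conditions and attains equality for almost every $P$.
\end{corol}

The proof of Theorem~\ref{thm:lower} extracts a random certificate from the data of an arbitrary algorithm. In the next three lemmas the algorithm satisfies (U) and (F$_\beta$), $T=2^j$, $b=b_T$, and $j\to\infty$. Here $N_e$ counts comparisons in the first $T$ \emph{time-slots}, $Y_e=Y_e(N_e)$, and $U_e=Y_e^++5N_e/j$.

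\begin{lemma}\label{lem:cert}
For each $P\in\cP^\circ$ there is a random variable $\delta=\delta_j\ge0$ such that the vector
\[
X_e=\min\{1,(U_e+\delta)/b\}
\]
always lies in $\bigcup_w\cX_w(\sigma(P))$. Moreover, $\EE\delta=O(\log j)$ for every $P\in\cP^\circ$, and $\liminf_j\EE\delta<\infty$ for almost every $P$.
\end{lemma}

\begin{lemma}\label{lem:pay}
For $P\in\cP^\circ$ and $\epsilon\in(0,1/2)$,
\[
R_P(T)\ge b\,\EE[c\cdot X]+(\tfrac12-\epsilon)\sum_ec_e\EE\log(N_e+1)-O(1+\EE\delta).
\]
In particular, the nonnegative variable $c\cdot X-C^*(P)$ has mean $O(j^{\beta-1})$.
\end{lemma}

The last lemma says that an algorithm can follow a plan only after ruling out the matrices under which that plan is wasteful.

\begin{lemma}\label{lem:second}
Let $P,Q\in\cP^\circ$ and $x\in[0,1]^E$ satisfy $c(Q)\cdot x>C^*(Q)$. There is $\eta>0$ such that, for every $\gamma\in(0,1-\beta)$,
\[
\PP_P\Big\{X\ge(1-\eta)x,\ \ \sum_e\frac{Y_e^+}{d_e}D(p_e\|q_e)\le\gamma\log j\Big\}\to0.
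\]
\end{lemma}

Appendix~\ref{app:lower} proves these lemmas and deduces Theorem~\ref{thm:lower}.

\section{Examples}

We evaluate the bounds in one Condorcet and one non-Condorcet setting. The first shows that the orders $K$ and $K^2$ in the bound of \cite{WuLiu} are also the orders of the optimal coefficients, even for totally ordered arms with constant gaps.

\begin{prop}\label{prop:quadratic}
Let $K\ge3$. Let $P$ be generic, with $p_{1i}\in[0.7,0.75]$ for $i>1$ and $p_{ji}\in[0.55,0.6]$ for $1<j<i$. Then
\[
K\le C^*(P)=H(P)\le4K,\qquad \tfrac14K(K-2)\le G(P)\le50K(K-2).
\]
\end{prop}
\begin{proof}
We have $r_{1i}=(i-1)/(2(K-1))$. For $1<j<i$ we have $r_{ji}=r_{1j}+r_{1i}\in[r_{1i},2r_{1i}]$. Let $I$ be the set of pairs avoiding arm 1. Then $\sum_ir_{1i}=K/4$ and $\sum_Ir_e=K(K-2)/4$. Also $0.082<d_{1i}<0.131$, and $d_e<0.021$ on $I$, so $c_{ji}\ge2c_{1i}$.

The indicator $x$ of $E\setminus I$ is a certificate. Reversing all defeats of arm $i$ makes it the only winner, so every certificate $y$ has $\sum_{j<i}y_{ji}\ge1$. Therefore
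\begin{equation}\label{eq:example}
c\cdot(y-x)\ge\sum_{1<j<i}(c_{ji}-c_{1i})y_{ji}\ge\tfrac12\sum_Ic_ey_e.
\end{equation}
So $x$ gives the optimal plan, and the claim on $C^*$ and $H$ follows.

For $e=\{j,i\}\in I$ with $j<i$, let $Q$ raise $p_{ji}$ to $0.9$. Replacing $\{1,i\}$ by $e$ in $x$ gives a certificate: it shows that arm 1 loses at most once and every other arm at least once. It is cheaper than $x$ under $Q$, because $D(0.9\|1/2)>0.36>2d_{1i}$. Hence $Q$ is an alternative. As $D(p_e\|0.9)<1/2$, every feasible $v$ has $v_e\ge2d_e$, and \eqref{eq:example} gives $G\ge\sum_Ir_e$.

Conversely, if each idle entry changes by less than $0.05$, the tournament is unchanged and $c_{ji}\ge c_{1i}$ still holds. Then $x$ stays optimal, by the first inequality in \eqref{eq:example}. By Pinsker's inequality, the vector equal to $200d_e$ on $I$ and $0$ elsewhere is feasible.
\end{proof}

By Theorem~\ref{thm:lower}, for fixed $\beta<1$ and large $K$, conditions (U) and (F$_\beta$) already force an $\Omega(K^2\log\log T)$ term for infinitely many $T$ on almost all of these instances.

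The second example satisfies both assumptions of \cite{WuLiu}. It shows that $\omega$ in Theorem~\ref{thm:upper}(a) cannot be replaced by a constant.

\begin{prop}\label{prop:tie}
Let $K=4$, $p_{12}=p_{23}=p_{31}=p_{34}=0.6$ and $p_{14}=p_{24}=0.7$. Every algorithm satisfying (U) and some (F$_\beta$) has $\big(R_P(T)-C^*(P)\log T\big)/\log\log T\to\infty$.
\end{prop}
\begin{proof}
The winners are $1,2,3$. A certificate for $w$ must have $x_{w4}=1$, and this pair together with the free pairs suffices. So $C^*=c_{14}=c_{24}$. Given $w$, choose $w'\in\{1,2\}\setminus\{w\}$. Apply Lemma~\ref{lem:second} with $x$ the indicator of $\{w,4\}$, and with $Q$ obtained by raising $p_{w'4}$ slightly. The divergence $D(p_{w'4}\|q_{w'4})$ can be made arbitrarily small, so
\[
\PP\{X\in\cX_w(\sigma(P)),\ Y_{w'4}^+\le M\log j\}\to0\quad\text{for every }M.
\]
When $X\in\cX_w(\sigma(P))$, we have $b(c\cdot X-C^*)\ge c_{w'4}\min\{b,Y^+_{w'4}\}$. Hence $b\,\EE[c\cdot X-C^*]/\log j\to\infty$. Lemmas~\ref{lem:cert} and~\ref{lem:pay} give the claim along $T=2^j$, and monotonicity of $R_P$ extends it to all $T$.
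\end{proof}

\section{Conclusions and Future Work}

We have replaced both coefficients in the $\log T$ plus $\log\log T$ bound of \cite{WuLiu} by optimal ones, for almost every preference matrix. The term quadratic in $K$ is the cost of checking that no idle pair offers a cheaper certificate.

The results concern a new algorithm and do not sharpen the analysis of D-TS itself. We make no claim that \textsc{Plan} is computationally efficient, and the remainders in Theorem~\ref{thm:upper} are not uniform in $P$. It would be interesting to attain $C^{**}$ with an efficient posterior sampling rule, and to allow $p_{ij}=1/2$.

\appendix
\section*{Appendices}

\section{Preliminary: Concentration of the Evidence}

We draw an infinite i.i.d.\ sequence of outcomes for each pair in advance. We use Pinsker's inequality $D(p\|q)\ge2(p-q)^2$ and the maximal form of Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
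\PP\{\exists n'\ge n:\ |\hat p_e(n')-p_e|\ge\eta\}\le2\exp(-2n\eta^2).
\end{equation}
The likelihood ratio of $\theta$ against $1/2$ is
\[
L_{e,\theta}(n)=(2\theta)^{n\hat p_e(n)}(2-2\theta)^{n-n\hat p_e(n)}.
\]
The process $\Lambda_e(n)=\log L_{e,p_e}(n)$ is a random walk. Its steps are almost surely bounded, are at most $\log2$, and have mean $d_e$. The decision to compare $e$ is made before the outcome is seen, so Wald's identity gives
\begin{equation}\label{eq:waldid}
\EE\Lambda_e(N_e)=d_e\EE N_e
\end{equation}
for both meanings of $N_e$, whenever $\EE N_e<\infty$. Let $\Pi$ be the Beta$(1/2,1/2)$ distribution.

\begin{lemma}\label{lem:prelim}
Fix a pair, drop its subscript, and let $\epsilon\in(0,1/2)$.
\begin{enumerate}
\item[(a)] $\Lambda(n)\le Y(n)+\frac12\log(n+1)$, and $2^{-1/2}\int_0^1L_\theta(n)\,d\theta\le\exp Y(n)\le2\int L_\theta(n)\,\Pi(d\theta)$.
\item[(b)] $\sup_n\big(|\Lambda(n)-nd|-\epsilon n\big)$ has finite mean.
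\item[(c)] If $0<p<1$, then $\sup_n\big(Y(n)^+-\Lambda(n)+(\frac12-\epsilon)\log(n+1)\big)$ has finite mean.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The case $n=0$ is trivial. For $n\ge1$, put $\bar L=\max_\theta L_\theta(n)=\exp(nD(\hat p\|1/2))$. The first claim is $L_p\le\bar L$. The bound on the Krichevsky--Trofimov mixture \cite[Lemma 1]{WST} states that $\int L_\theta\,d\Pi\ge\bar L/(2\sqrt n)$. The binomial estimate \cite[Lemma 17.5.1]{CT} gives $\binom n{n\hat p}\ge2^n/(\bar L\sqrt{2n})$, which also holds trivially for $\hat p\in\{0,1\}$. Hence
\[
\int_0^1L_\theta\,d\theta=\frac{2^n}{(n+1)\binom n{n\hat p}}\le\bar L\sqrt{\frac2{n+1}}.
\]

(b) $\Lambda(n)-nd$ is a constant multiple of $n(\hat p(n)-p)$, and vanishes if $p\in\{0,1\}$. For $\eta,y>0$ we have $\PP\{n|\hat p(n)-p|\ge\eta n+y\}\le2\exp(-2n\eta^2-4\eta y)$. Sum over $n$ and integrate over $y$.

(c) We have $Y(n)=\Lambda(n)+nD(\hat p\|p)-\frac12\log(n+1)$ and $D(\hat p\|p)\le(\hat p-p)^2/(p(1-p))$. Applying \eqref{eq:hoeffding} on each block $2^i\le n<2^{i+1}$ gives
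\[
\PP\big\{\exists n:\ nD(\hat p(n)\|p)>y+\epsilon\log(n+1)\big\}\le\sum_{i\ge0}2\exp\big(-p(1-p)(y+\epsilon i\log2)\big).
\]
This proves the claim with $Y$ in place of $Y^+$. With $0$ in place of $Y^+$, it follows from (b) and $d>0$.
\end{proof}

\section{Regret Analysis: $O(K^2\log T)$ Regret}\label{app:crude}

\subsection{Proof of Lemma~\ref{lem:error}}

Put $\chi=1+2\Delta$. Consider a pair with $p_e<1/2$; the other case is symmetric. Let $\Pi^+$ be $\Pi$ conditioned on $[1/2,1]$, and let $\Phi_e(n)=\int L_{e,\theta}(n)^\chi\,\Pi^+(d\theta)$. The function
\[
\theta\mapsto p_e(2\theta)^\chi+(1-p_e)(2-2\theta)^\chi
\]
is convex, equals $1$ at $\theta=1/2$, and is at most $(1-2\Delta)2^{2\Delta}\le1$ at $\theta=1$. So $\Phi_e$ is a supermartingale starting from $1$.

If $\hat p_e\ge1/2$, then $L_{e,\theta}\ge L_{e,1-\theta}$ for $\theta\ge1/2$, so $\int L_{e,\theta}\,d\Pi\le\int L_{e,\theta}\,d\Pi^+$. Lemma~\ref{lem:prelim}(a) and Jensen's inequality then give $\exp(\chi Z_e)\le1+\Phi_e/m$.

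Evaluate $\prod_e(1+\Phi_e/m)$ at the current counts. At most one factor changes per time-slot, so this is a nonnegative supermartingale, with initial value $(1+1/m)^m\le3$. It dominates $\exp(\chi\sum_{e:\hat\sigma_e\ne\sigma_e(P)}Z_e)$, and Ville's inequality gives the first claim.

Suppose round $s$ ends with a non-winner $w$. Then $u\in\cX_w(\hat\sigma)$ and $Z_e\ge b_su_e$ for all $e$. The constraint for $\sigma'=\sigma(P)$ gives $\sum_{e:\hat\sigma_e\ne\sigma_e(P)}Z_e\ge b_s$. Put $y=1+\frac12\log s$, so that $b_s=1+2y-2\log y\ge y$. The probability of this event is at most
\[
3\exp(-b_s)\exp(-2\Delta y)\le s^{-1}y^2\exp(-2\Delta y)\le\min\{s^{-1}\Delta^{-2},\ y^2s^{-1-\Delta}\}.
\]
Summing over $s$ proves the remaining claims. \qed

\subsection{Proofs of Lemma~\ref{lem:crude} and Proposition~\ref{prop:uniform}}

Let $\nu_e$ be the last $n$ with $|\hat p_e(n)-p_e|>\Delta/2$, or $0$ if there is none. By \eqref{eq:hoeffding}, $\EE\nu_e\le4/\Delta^2$. For $n>\nu_e$, Pinsker's inequality and $\log(n+1)\le\log(2/\Delta^2)+n\Delta^2/2$ give $Z_e(n)\ge n\Delta^2/4-\log(4m/\Delta)$. All targets are at most $b_T$, and $\textsc{Plan}(k)$ uses sample sizes at most $k^2\le\exp(k)\le b_T$. Hence
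\[
N_e\le1+\nu_e+4\Delta^{-2}\big(b_T+\log(4m/\Delta)\big),
\]
which proves Lemma~\ref{lem:crude}.

If $T\le K/\Delta$, Proposition~\ref{prop:uniform} follows from $R_P(T)\le T$. Otherwise $\log(m/\Delta)\le2\log T$, and it follows from \eqref{eq:decomp} and Lemmas~\ref{lem:error} and~\ref{lem:crude}. \qed

\section{Regret Bound Refinement}\label{app:refined}

\subsection{Proof of Lemma~\ref{lem:wald}}

Consider the last comparison of $e$ in the first $T$ rounds. If it was made in Line 4 of Algorithm 1, then $Z_e(N_e-1)<F_e$. Lemma~\ref{lem:prelim}(a) then gives
\[
\Lambda_e(N_e)\le F_e+\log(4m)+\tfrac12\log N_e.
\]
If it was made by \textsc{Plan}, then $(1+\epsilon)d_eN_e\le F_e$, so
\[
\Lambda_e(N_e)\le F_e+\sup_n\big(\Lambda_e(n)-(1+\epsilon)d_en\big).
\]
This supremum is nonnegative, and has finite mean by Lemma~\ref{lem:prelim}(b). Take expectations, and apply \eqref{eq:waldid} and Jensen's inequality. \qed

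\subsection{Proof of Lemma~\ref{lem:sound}}

There are finitely many plans, and $c(\cdot)$ is continuous near $P$. So there is $k_0$ such that, for $k\ge k_0$, a plan optimal for some matrix within $2\omega(k)^{-1/2}$ of $P$ is optimal for $P$. Let $\kappa$ be the smallest positive coordinate of any plan. Call stage $k$ \emph{bad} if $k<k_0$ or one of the following occurs:
\begin{enumerate}
\item[(B1)] $\sum_en_eD(\hat p_e(n_e)\|p_e)\ge h_k$ for some $n\in\{1,\dots,k^2\}^E$;
\item[(B2)] $\|\hat P(k\omega(k))-P\|>\omega(k)^{-1/2}$;
\item[(B3)] at some time, $\sum_{e:\hat\sigma_e\ne\sigma_e(P)}Z_e\ge\kappa\exp(k)$.
\end{enumerate}
For fixed $n$, the estimate $\hat p_e(n)$ takes a given value $y$ with probability at most $\exp(-nD(y\|p_e))$. In (B1) there are at most $(k+1)^{4m}$ choices of sample sizes and values, so its probability is at most $\exp(-k)(k+1)^{-2}$. By \eqref{eq:hoeffding} and Lemma~\ref{lem:error}, the other two events have probabilities at most $2m\exp(-2k)$ and $3\exp(-\kappa\exp k)$. Thus
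\[
\Xi=\sum_{k\text{ bad}}\exp(k+1)
\]
has finite mean. It bounds every target in a bad stage.

Suppose stage $k$ is not bad. We claim that the plan behind the returned vector $x$ is adequate for $P$, and that $x=x^\dagger$ on costly pairs.

If the fallback is used, $P$ is a candidate because (B2) fails, and all candidates are within $2\omega(k)^{-1/2}$ of $P$. So the fallback selects the earliest optimal plan of $P$.

If the test is passed, then $P\notin\cB(\pi^k)$ because (B1) fails. So $\pi^k$ is adequate for all matrices near $P$, and in particular $c\cdot x=c\cdot x^\dagger$. If $x$ and $x^\dagger$ differed on a costly pair, some costly $e$ would have $x_e>x_e^\dagger$. Moving $p_e$ slightly towards $1/2$ would make $x$ more expensive than $x^\dagger$, contradicting adequacy. This proves the claim.

Suppose a round of this stage reaches $u=x$. After Line 4, every pair in the support of $x$ has evidence at least $\kappa\exp(k)$. As (B3) fails, $\hat\sigma$ agrees on this support with $\sigma(P)$, hence with the tournament of the plan. By Lemma~\ref{lem:structure}(a), the round ends. So $u=\one$ is never used, and all targets are at most $b_sx_e+k\omega(k)$. \qed

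\subsection{Stability of the Second Program}

\begin{lemma}\label{lem:stable}
Let $P$ be generic, let $\pi=(\sigma,w,x)$ be optimal for $P$, and let $I=I(\pi)$.
\begin{enumerate}
\item[(a)] There is $\mu>0$ such that, for all $P'$ near $P$ and all $y\in\bigcup_{w'}\cX_{w'}(\sigma)$,
\[
c(P')\cdot(y-x)\ge\mu\sum_{e\text{ costly}}|y_e-x_e|.
\]
Matrices near $P$ have the same optimal plans as $P$. The set $\cM$ of minimizers in \eqref{eq:G} is nonempty, compact and convex.
\item[(b)] Every $Q\in\cB(\pi)\cap(0,1)^E$ that agrees with $P$ outside $I$ is a limit of points of $\Alt(P,\pi)$.
\item[(c)] Let $v$ be feasible in \eqref{eq:G}, $\epsilon>0$, $P^n\to P$ and $Q^n\in\cB(\pi)$. Let the weights $\alpha_e^n\ge0$ tend to $v_e/d_e+\epsilon$ on $I$ and to $\infty$ outside $I$. Then $\liminf_n\sum_e\alpha_e^nD(p_e^n\|q_e^n)>1$.
\item[(d)] If $P^n\to P$ and $v^n$ attains $G(P^n,\pi)$, then $G(P^n,\pi)\to G(P,\pi)$ and $\dist(v^n,\cM)\to0$.
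\end{enumerate}
\end{lemma}
\begin{proof}
(a) By genericity, a vertex $y$ that differs from $x$ on a costly pair has $c(P)\cdot(y-x)>0$. There are finitely many vertices, so continuity gives the inequality at all of them. Convexity extends it to each polytope. The statement about optimal plans follows, and so $P$ is at a positive distance from $\cB(\pi)$. By Pinsker's inequality, a large multiple of the indicator of $I$ is feasible in \eqref{eq:G}. The feasible set is closed and convex, and $c(P')\cdot v\ge\mu\|v\|$ on $\cT(\pi)$. This gives the claim on $\cM$.

(b) Take $Q^n\to Q$ in $\cP$ for which $\pi$ is not adequate. For large $n$, $\sigma(Q^n)$ agrees with $\sigma$ outside $I$, hence on the support of $x$. By Lemma~\ref{lem:structure}(a), it follows that $c(Q^n)\cdot x>C^*(Q^n)$. Pass to a subsequence with a common optimal plan $(\sigma',w',x')$, and put $r'=r(\sigma')$. Then
\begin{equation}\label{eq:strict}
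\sum_{e\notin I}\frac{r'_e(x_e-x'_e)}{d_e(Q^n)}>\sum_{e\in I'}\frac{r'_ex'_e}{d_e(Q^n)},\qquad I'=\{e\in I:r'_ex'_e>0\}.
\end{equation}
The left side has a finite limit $\ell$, its value at $P$. Let $Q^\tau$ be obtained from $Q$ by shifting each coordinate in $I$ by a small $\tau>0$, in favor of the arm that wins that pair in $\sigma'$. Then $Q^\tau\in\cP^\circ$ and $\sigma(Q^\tau)=\sigma'$.

If $I'\ne\emptyset$, the right side of \eqref{eq:strict} is at most $\ell$ at $Q$, and strictly smaller at $Q^\tau$. If $I'=\emptyset$, the left side equals the corresponding sum over all of $E$, and its numerators are not all zero. Genericity then gives $\ell>0$. In both cases $c(Q^\tau)\cdot x>c(Q^\tau)\cdot x'\ge C^*(Q^\tau)$, so $Q^\tau\in\Alt(P,\pi)$.

(c) Suppose not. Pass to a subsequence on which the sums tend to a limit at most $1$ and $Q^n\to Q\in\cB(\pi)$. By Pinsker's inequality, $Q=P$ outside $I$. By lower semicontinuity of $D$,
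\[
\sum_{e\in I}(v_e/d_e+\epsilon)D(p_e\|q_e)\le1.
\]
So $Q\in(0,1)^E$ and $\sum_I(v_e/d_e)D(p_e\|q_e)<1$. By (b), some point of $\Alt(P,\pi)$ also satisfies this strict inequality. This contradicts feasibility of $v$.

(d) Take $v\in\cM$ and add $\epsilon d_e$ to each coordinate in $I$. By (c), the result is feasible for $(P^n,\pi)$ when $n$ is large; the weights outside $I$ play no role, since alternatives agree with $P^n$ there. Letting $\epsilon\to0$ gives $\limsup G(P^n,\pi)\le G(P,\pi)$. By (a), $(v^n)$ is bounded.

Let $Q\in\Alt(P,\pi)$. The matrix equal to $Q$ on $I$ and to $P^n$ elsewhere is in $\Alt(P^n,\pi)$ for large $n$, because $c$ and $C^*$ are continuous on $\cP^\circ$. So every limit point of $(v^n)$ is feasible for $(P,\pi)$. Its cost is at most $G(P,\pi)$, so it lies in $\cM$. Both claims follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}

(i) Suppose $\sqrt l>\nu$. Then $P$ is a candidate in Line 2 of $\textsc{Plan}(l)$, and all candidates are within $2l^{-1/8}$ of $P$. By Lemma~\ref{lem:stable}(a,d), once $l$ exceeds a deterministic constant, every plan attaining $G$ at a candidate also attains $G(P)$. Hence $\pi^l=\pi^*$. By Lemma~\ref{lem:stable}(d) and $\omega(l)\to\infty$, also $\dist(v^l,\cM)\le\epsilon_l$ for a deterministic sequence $\epsilon_l\to0$.

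If $k>\nu^8$, this applies to all $l\in[k^{1/4},k]$. The earlier stages contribute at most $\sqrt k$ to $V^k$ in norm. Since $\cM$ is convex and bounded, $\dist(V^k/k,\cM)$ is at most a deterministic sequence tending to $0$. The claim on $d_e$ follows from $\|P^k-P\|\le2k^{-1/8}$.

(ii) If no $k_1$ works, there are stages $k\to\infty$ and outcome sequences with $\nu^8<k$ for which the test fails at $\lambda=\lceil\epsilon k\rceil$. Pass to a subsequence with $V^k/k\to v\in\cM$. Then $n_e/k\to v_e/d_e+\epsilon$ on $I(\pi^*)$, and $n_e/k=\omega(k)\to\infty$ elsewhere. Also $\hat p_e(n_e)\to p_e$ and $h_k/k\to1$. This contradicts Lemma~\ref{lem:stable}(c).

(iii) The vector $V^k$ is a sum of elements of $\cT(\pi^*)$, and $\|V^k/b\|\le k^2\exp(-k)$. A polytope coincides with its tangent cone near a vertex, so $x+V^k/b\in\cX_w(\sigma)$ for large $k$. After $\textsc{Plan}(k)$ every pair has at least $\sqrt k>\nu$ comparisons, so $\hat\sigma=\sigma$ once $k^{-1/8}<\Delta$. Thus the first choice of $u$ succeeds. \qed

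\subsection{Proof of Theorem~\ref{thm:upper}}

Let $k=\lfloor\log b_T\rfloor$. Then $k=\log\log T+O(1)$, and $k\le\log\log T$ for large $T$. Fix $\epsilon\in(0,1)$. By \eqref{eq:decomp} and Lemmas~\ref{lem:error} and~\ref{lem:wald},
\begin{equation}\label{eq:master}
R_P(T)\le\sum_ec_e\EE F_e+\tfrac12\sum_ec_e\log(1+\EE N_e)+O(1).
\end{equation}
By Lemma~\ref{lem:sound}, every costly pair satisfies
\begin{equation}\label{eq:Fcrude}
F_e\le b_Tx_e^\dagger+\Xi+2k\omega(k).
\end{equation}
Lemma~\ref{lem:crude} gives $\log(1+\EE N_e)\le k+O(1)$. Substituting both bounds in \eqref{eq:master} proves (a).

Now let $P$ be generic, so that $x^\dagger=x^*$ on costly pairs. For an idle pair, \eqref{eq:Fcrude} and Lemma~\ref{lem:wald} give $\EE N_e=O(k^2)$. Substituting this back, the second term of \eqref{eq:master} is at most $\frac12Hk+O(\log k)$.

Let $\mathcal E=\{\nu^8<k^{1/4}\}$. Since $\PP\{\nu\ge n\}\le2m\sum_{n'\ge n}\exp(-2\sqrt{n'})$, we have $\PP(\mathcal E^c)=o(k^{-2})$. For large $T$, on $\mathcal E$, Lemma~\ref{lem:track} applies to all stages in $[k^{1/4},k]$. We claim that every costly pair then satisfies
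\begin{equation}\label{eq:Ffine}
F_e\le b_Tx_e^*+V_e^k+\Xi+C\epsilon k,
\end{equation}
where $C$ depends only on $P$.

\textbf{Case $x_e^*=0$.} In stages $l<k^{1/4}$, targets are at most $\max\{\Xi,\sqrt k\}$ and sample sizes are at most $\sqrt k$. In a later stage $l$, the target is $V_e^l$. The increments $v_e^l$ are nonnegative, so $0\le V_e^l\le V_e^k\le(1+\max_{v\in\cM}\|v\|)k$. The sample sizes are at most $(1+\epsilon)V_e^k/d_e+\epsilon k+2$. This gives \eqref{eq:Ffine}.

\textbf{Case $x_e^*>0$.} Sample sizes contribute at most $2k^2$ to $F_e$. In stages $l\le k-2$ we have $b_s\le b_T/2$, so targets are at most $\max\{\Xi,b_Tx_e^*/2+k^2\}$. Since $b_T\ge\exp(k)$ and $|V_e^k|\le k^2$, these contributions obey \eqref{eq:Ffine} for large $T$. In stages $k-1$ and $k$, targets are at most $b_Tx_e^*+V_e^k+\|v^k\|$, and $\|v^k\|$ is bounded. This gives \eqref{eq:Ffine} again.

On $\mathcal E$, Lemma~\ref{lem:track}(i) gives $c\cdot V^k\le k(G+\epsilon\sum_ec_e)$. Using \eqref{eq:Ffine} on $\mathcal E$ and \eqref{eq:Fcrude} on its complement, we get
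\[
R_P(T)\le b_TC^*+\big(G+\tfrac12H+C'\epsilon\big)k+o(k),
\]
where $C'$ depends only on $P$. Since $b_T=\log T-2\log\log T+O(1)$ and $\epsilon$ is arbitrary, (b) follows. \qed

\section{Regret Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:cert}}

Fix a tournament $\sigma$, and consider $P\in\cP^\circ$ with $\sigma(P)=\sigma$. Let $W_j$ be the most frequent first arm in the time-slots $(2^{j-1},2^j]$, with ties broken by index. For a tournament $\sigma'$, put $S(\sigma')=\{e:\sigma'_e\ne\sigma_e\}$. Define
\[
\delta_j=\max\Big\{\Big(b-\sum_{e\in S(\sigma')}U_e\Big)^+:\ W_j\text{ is not a winner of }\sigma'\Big\}.
\]
If $W_j$ is a winner of $\sigma$, all these sets are nonempty, and $X\in\cX_{W_j}(\sigma)$. Otherwise $\sigma'=\sigma$ is allowed, so $\delta_j=b$ and $X=\one$, which is a certificate for any winner.

To bound $\delta_j$, fix $\sigma'$ and a non-winner $w$ of $\sigma'$. Write $S=S(\sigma')$ and
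\[
f_j^{w,\sigma'}(P)=\EE_P\Big[\mathbb I\{W_j=w\}\exp\Big(b-\sum_{e\in S}U_e\Big)\Big].
\]
Let $f_j$ be the sum of these over all such $(w,\sigma')$. Jensen's inequality gives $\EE\delta_j\le\log(1+f_j(P))$.

Let $J\ge2$ and $\eta=1/(2J)$, and suppose $\Delta(P)\ge\eta$. Let $Q$ equal $P$ outside $S$ and $1/2\pm\eta$ on $S$, with signs such that $\sigma(Q)=\sigma'$. If $W_j=w$, arm $w$ is displayed at least $2^{j-1}/K$ times in block $j$. Under $Q$, each such time-slot costs at least $1/(2K)$. The blocks are disjoint, so (U) gives
\begin{equation}\label{eq:blocks}
\sum_{j=J}^{2J-1}2^j\,\PP_Q\{W_j=w\}\le4K^2R_Q(2^{2J})\le CJ^3.
\end{equation}
In this proof, $C$ denotes constants depending only on $K$ and $A'$.

Let $J\le j<2J$. For $e\in S$ we have $L_{e,q_e}(N_e)\ge(1-2\eta)^{N_e}\ge\exp(-4N_e/j)$. Also $\exp(b)\le C2^j/j^2$. Changing measure from $P$ to $Q$ therefore gives
\begin{equation}\label{eq:change}
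f_j^{w,\sigma'}(P)\le\frac{C2^j}{j^2}\,\EE_Q\Big[\mathbb I\{W_j=w\}\prod_{e\in S}L_{e,p_e}(N_e)\exp(-Y_e-N_e/j)\Big].
\end{equation}

\textbf{Every $P$.} By Lemma~\ref{lem:prelim}(a), each factor is at most $\sqrt{N_e+1}\exp(-N_e/j)\le\sqrt j$. Taking $J=j$ in \eqref{eq:blocks} gives $f_j(P)=O(j^{1+m/2})$. Hence $\EE\delta_j=O(\log j)$.

\textbf{Almost every $P$.} The matrix $Q$ does not depend on $(p_e)_{e\in S}$. Integrate \eqref{eq:change} over these coordinates. By Lemma~\ref{lem:prelim}(a), each factor integrates to at most $\sqrt2$. Then sum over $j$ using \eqref{eq:blocks}, integrate over the other coordinates, and sum over $(w,\sigma')$. This gives
\[
\int_{\{\sigma(P)=\sigma,\ \Delta(P)\ge1/(2J)\}}\ \frac1J\sum_{j=J}^{2J-1}f_j(P)\,dP\le C.
\]
By Fatou's lemma as $J\to\infty$, $\liminf_jf_j(P)<\infty$ for almost every $P$ with $\sigma(P)=\sigma$. There are finitely many tournaments, so the proof is complete. \qed

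\subsection{Proof of Lemma~\ref{lem:pay}}

For a costly pair, (U) gives $\EE N_e\le R_P(T)/r_e=O(j)$. By the definition of $X$, Lemma~\ref{lem:prelim}(c) and \eqref{eq:waldid},
\[
b\,\EE X_e\le\EE Y_e^++\EE\delta+O(1)\le d_e\EE N_e-(\tfrac12-\epsilon)\EE\log(N_e+1)+\EE\delta+O(1).
\]
Multiply by $c_e$, sum, and use $R_P(T)\ge\sum_er_e\EE N_e$. The last claim follows from (F$_\beta$), because $\log T-b$ and $\EE\delta$ are both $O(\log j)$. \qed

\subsection{Proof of Lemma~\ref{lem:second}}

Choose $\eta>0$ with $(1-2\eta)\,c(Q)\cdot x>C^*(Q)$. The event
\[
\mathcal D=\{U_e\ge(1-2\eta)bx_e\text{ for all }e\}
\]
depends only on the data. On $\mathcal D$, the certificate that Lemma~\ref{lem:cert} associates with $Q$ is at least $(1-2\eta)x$. Its price therefore exceeds $C^*(Q)$ by a positive constant. Lemma~\ref{lem:pay} for $Q$ and Markov's inequality give $\PP_Q(\mathcal D)=O(j^{\beta-1})$.

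Let $\ell$ be the log-likelihood ratio of $P$ against $Q$ for the first $T$ time-slots. Choose $\gamma<\gamma'<\gamma''<1-\beta$. Then
\begin{equation}\label{eq:secondchange}
\PP_P\{\mathcal D,\ \ell\le\gamma''\log j\}\le j^{\gamma''}\PP_Q(\mathcal D)\to0.
\end{equation}
Pairs with $q_e=p_e$ contribute nothing to $\ell$. For the other pairs, under $P$, the log-likelihood ratio of the first $n$ outcomes is $nD(p_e\|q_e)+o(n)$ almost surely, and $Y_e(n)=nd_e+o(n)$. Hence
\[
\ell\le\frac{\gamma'}\gamma\sum_e\frac{Y_e^+}{d_e}D(p_e\|q_e)+\xi,
\]
where $\xi$ is almost surely finite and does not depend on $j$.

So the event in the lemma implies the event in \eqref{eq:secondchange}, unless $\xi>(\gamma''-\gamma')\log j$ or $\delta>\eta b\min_{e:x_e>0}x_e$. Both exceptions have probability tending to $0$, the second because $\EE\delta=O(\log j)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

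Let $P$ be generic with $\liminf_j\EE\delta<\infty$, which holds almost everywhere. Put $\sigma=\sigma(P)$. By Lemmas~\ref{lem:pay} and~\ref{lem:stable}(a), $X_e\to x_e^*$ in probability for every costly pair. We bound the two main terms of Lemma~\ref{lem:pay} in turn.

\textbf{a) The logarithmic term.} We have $bX_e\le6N_e+\delta$, and $\delta/b\to0$ in probability. So for a costly pair with $x_e^*>0$, $N_e\ge bx_e^*/7$ with probability tending to $1$. Hence
\begin{equation}\label{eq:Hlower}
\sum_ec_e\EE\log(N_e+1)\ge(H-o(1))\log j.
\end{equation}

\textbf{b) The price of the certificate.} Fix $g<G(P)$ and a winner $w$. We claim that
\begin{equation}\label{eq:Gclaim}
\PP\big\{X\in\cX_w(\sigma),\ \ b(c\cdot X-C^*)\le g(1-\beta)\log j\big\}\to0.
\end{equation}
If no optimal plan uses $w$, this event is empty for large $j$. Otherwise, by Lemma~\ref{lem:structure}(b), there is an optimal plan $\pi=(\sigma,w,x)$ whose free coordinates all take their smallest possible values. Define
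\[
\tilde v_e=\frac{b(X_e-x_e)}{(1-\beta)\log j}\ \text{ for costly }e,\qquad\tilde v_e=0\ \text{ for free }e.
\]
On the event in \eqref{eq:Gclaim}, Lemma~\ref{lem:structure}(b) shows that $X\ge x$ on free pairs, and that $\tilde v$ lies in $\{v\in\cT(\pi):c\cdot v\le g\}$. This set is compact by Lemma~\ref{lem:stable}(a), and it contains no feasible point of \eqref{eq:G}. So it is covered by finitely many open sets of the form
\[
\mathcal O=\Big\{v:\sum_{e\in I(\pi)}\frac{v_e}{d_e}D(p_e\|q_e)<\theta\Big\},\qquad Q\in\Alt(P,\pi),\quad\theta\in(0,1).
\]

Fix one of them, and take $\eta$ from Lemma~\ref{lem:second} for $Q$ and $x$. With probability tending to $1$, we have $X_e\ge(1-\eta)x_e$ on costly pairs and $X_e<1$ on idle pairs. The latter gives $Y_e^+\le bX_e=(1-\beta)\tilde v_e\log j$ on idle pairs. Since $Q=P$ on all other pairs, Lemma~\ref{lem:second} with $\gamma=\theta(1-\beta)$ shows that $\PP\{X\in\cX_w(\sigma),\ \tilde v\in\mathcal O\}\to0$. A finite union proves \eqref{eq:Gclaim}.

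The vector $X$ is always a certificate for some winner, so $c\cdot X\ge C^*$. Summing \eqref{eq:Gclaim} over $w$ and letting $g\uparrow G$ gives
\begin{equation}\label{eq:Glower}
b\,\EE[c\cdot X]\ge bC^*+\big((1-\beta)G-o(1)\big)\log j.
\end{equation}

Insert \eqref{eq:Hlower} and \eqref{eq:Glower} in Lemma~\ref{lem:pay}, along a subsequence on which $\EE\delta$ is bounded. Since $b=\log T-2\log\log T+O(1)$ and $\log j=\log\log T+O(1)$, letting $\epsilon\to0$ proves the theorem. \qed

\end{document}
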